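\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\oP}{\overline{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{\mathrm{T}}

\title{A Short Proof of Local Differential Privacy From Intrinsic Randomness
in Multi-Sensor Fusion Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns local differential privacy (LDP) in multi-sensor fusion
estimation. Yan, Chen and Huang showed that scalar local estimates, modelled as
Gaussians centred at the state, are $(\varepsilon,\delta)$-LDP without added
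noise when their error variances are close enough. We derive their theorem from
one pointwise inequality and one second-moment identity. The privacy loss is
integrated against the \emph{difference} of the two densities, which makes the
integrand nonnegative and cancels the normalizing constants. No tail bound,
estimate of a logarithm or quadratic equation is needed. The proof covers all
$\varepsilon>0$ and $0<\delta<1$, and its threshold is less than half of the
original one. The guarantee for the Gaussian mechanism follows by substitution.
For vector states the same argument gives a condition on the smallest
eigenvalue, and an example shows that the condition originally stated in terms
of spectral norms is not sufficient.
\end{abstract}

\section{Introduction}
In multi-sensor fusion estimation (MSFE), several sensors track the state of a
cyber-physical system and send local state estimates (LSEs) to a fusion center
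over links that may be overheard. Differential privacy \cite{DR} limits what
such messages reveal, and in Kalman filtering it is usually obtained by
injecting noise \cite{LP}. Yan, Chen and Huang \cite{YCH} asked when the
estimation errors alone make the sensors indistinguishable, a property they call
local differential privacy (LDP). Their main result \cite[Theorem~3.1]{YCH}
states that a scalar system is $(\varepsilon,\delta)$-LDP whenever
\begin{equation}\label{old}
  \oP_{\min}>
  \frac{\Delta_2\sqrt{(\delta+1)^2+8\varepsilon\delta}}{2\varepsilon\delta},
\end{equation}
where $\oP_{\min}$ is the smallest error variance and $\Delta_2$ is the largest
gap between two error variances.

The task is to compare Gaussians with equal means and unequal covariances. In
\cite{YCH}, the privacy loss is split into a logarithmic part and a quadratic
part. Each is bounded separately, Chebyshev's inequality is applied, a quadratic
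inequality in $\oP_{\min}$ is solved, and a positivity condition is checked.
This is the only earlier proof of the theorem that we know. In private
statistics, Brown et al.\ \cite{BGSUZ} use a similar splitting together with
concentration of Gaussian quadratic forms. Wei et al.\ \cite{WLMZ} express the
optimal $\delta$ exactly through generalized $\chi^2$ distribution functions.

Another line of work compares divergences. Sason and Verd\'u \cite{SV} develop
the method of comparing their integrands pointwise, and relate the hockey-stick
divergence, which is the optimal $\delta$, to relative entropy. Closest to our
argument is the inequality
\begin{equation}\label{KL}
  P(S)\le e^{\varepsilon}Q(S)+\mathrm{KL}(P\|Q)/\varepsilon
\end{equation}
for probability measures $P,Q$ and events $S$, found in Mustafi and Mukherjee
\cite[Lemma~16]{MM}. One could deduce the theorem from \eqref{KL}, but a
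complete proof along that route still needs two estimates. The first establishes
\eqref{KL}, where the integrand $p\ln(p/q)$ changes sign. The second controls
the logarithm of the variance ratio in the Gaussian relative entropy.

Both estimates disappear if one works with Jeffreys' symmetric divergence
\cite{J}. This divergence and its Gaussian formula are classical \cite{K}, and
our Lemma~\ref{lem} is a weaker form of \eqref{KL}, chosen because it can be
verified by inspection. We use these ingredients as follows.
\begin{enumerate}
\item We prove the main theorem of \cite{YCH} in a few lines, under the weaker
hypothesis $\oP_{\min}\ge\Delta_2/\sqrt{2\varepsilon\delta}$. The proof relies
on none of the results cited above.
\item We obtain the Gaussian mechanism and the vector case from the same
computation. The vector statements of \cite{YCH} require a correction, which we
give along with a counterexample.
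\end{enumerate}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:intrinsic} contains
the proof, and Section~\ref{sec:gauss} treats added noise.
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:end} concludes.

\medskip\noindent\textbf{Notations}: We write $\|\cdot\|_2$, $\tr$ and
$\lambda_{\min}$ for the spectral norm, trace and smallest eigenvalue, and
$\mathcal N(x,P)$ for the Gaussian law with mean $x$ and covariance $P$.
Integrals are Lebesgue integrals, over the whole space unless a domain is shown.

\section{Problem Formulation}\label{sec:problem}
The setting of \cite{YCH} is the linear system
\[
  x_{k+1}=Ax_k+Bw_{k+1},\qquad y_{i,k}=C_ix_k+D_iv_{i,k}\quad(i=1,\dots,L),
\]
with state $x_k\in\mathbb R^{n_x}$ and independent white Gaussian noises of
covariances $Q_w$ and $Q_{v_i}$. Sensor $i$ runs the steady-state Kalman filter
\[
  \hat x_{i,k}=A\hat x_{i,k-1}+\overline K_i(y_{i,k}-C_iA\hat x_{i,k-1}),
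\]
whose error $\tilde x_{i,k}=x_k-\hat x_{i,k}$ has law $\mathcal N(0,\oP_{ii})$.
It releases $M(\hat x_{i,k})=x_k-\tilde x_{i,k}+a_{i,k}$, where
$a_{i,k}\sim\mathcal N(0,Q_aI)$ is independent noise and $Q_a\ge0$. The
\emph{intrinsic mechanism} has $Q_a=0$, and the \emph{Gaussian mechanism} allows
$Q_a>0$. As in \cite[Eq.~(24)]{YCH}, privacy is evaluated with $x_k$ treated as
a fixed centre, so that
\begin{equation}\label{model}
  M(\hat x_{i,k})\sim\mathcal N(x_k,\oP_{ii}+Q_aI).
\end{equation}

\begin{definition}[$(\varepsilon,\delta)$-LDP]\label{def}
Let $\varepsilon>0$ and $0<\delta<1$. The mechanism $M$ is
$(\varepsilon,\delta)$-LDP if, under \eqref{model}, all sensors $i,j$ and all
Borel sets $S\subseteq\mathbb R^{n_x}$ satisfy
\begin{equation}\label{LDP}
  \mathbb P(M(\hat x_{i,k})\in S)\le
  e^{\varepsilon}\,\mathbb P(M(\hat x_{j,k})\in S)+\delta .
\end{equation}
\end{definition}

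A common translation does not affect this property, so we take the centre in
\eqref{model} to be $0$.

\begin{remark}\label{rem:model}
Definition~2.1 of \cite{YCH} is printed for single points $S=\{X_k\}$, which
have probability zero. Definition~\ref{def} is the standard form for events
\cite{DR} and includes that case. Note also that the model \eqref{model}
compares the laws of the \emph{errors} at one time. The marginal law of a Kalman
estimate, and its conditional law given $x_k$, generally differ from
\eqref{model}. Section~\ref{sec:1d} shows that the theorem would be false for
either of them.
\end{remark}

\section{Intrinsic Mechanism for LDP}\label{sec:intrinsic}
The conditions involve the following quantities, of which the first two come
from \cite{YCH}.

\begin{definition}[Sensitivity and Minimal Error Levels]
\[
  \Delta_2=\max_{i,j}\|\oP_{ii}-\oP_{jj}\|_2,\qquad
  \oP_{\min}=\min_i\|\oP_{ii}\|_2,\qquad
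  \underline\lambda=\min_i\lambda_{\min}(\oP_{ii}).
\]
\end{definition}

If $\Delta_2=0$, the laws coincide and \eqref{LDP} is trivial. We therefore
assume $\Delta_2>0$. The hypotheses below then make each $\oP_{ii}$ positive
definite, and we write $p_i$ for the density of $\mathcal N(0,\oP_{ii})$. One
lemma is needed.

\begin{lemma}[Jeffreys Divergence Bound]\label{lem}
For positive probability densities $p,q$, any $\varepsilon>0$ and any Borel set
$S$,
\[
  \int_Sp\le e^{\varepsilon}\int_Sq+\frac{J(p,q)}{\varepsilon},
  \qquad\text{where}\quad J(p,q)=\int(p-q)\ln\frac pq .
\]
\end{lemma}

\begin{proof}
At every point,
\begin{equation}\label{pointwise}
  p-e^{\varepsilon}q\le\frac1\varepsilon\,(p-q)\ln\frac pq .
\end{equation}
Indeed, the right side is nonnegative, because $p-q$ and $\ln(p/q)$ have the
same sign. Where the left side is positive we have $\ln(p/q)>\varepsilon$, so
the right side is at least $p-q\ge p-e^{\varepsilon}q$. Now integrate the left
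side over $S$ and the nonnegative right side over the whole space.
\end{proof}

\begin{theorem}[One-Dimensional Intrinsic Mechanism]\label{thm}
Let $n_x=1$, $\varepsilon>0$ and $0<\delta<1$. The intrinsic mechanism is
$(\varepsilon,\delta)$-LDP if
\begin{equation}\label{new}
  \oP_{\min}\ge\frac{\Delta_2}{\sqrt{2\varepsilon\delta}} .
\end{equation}
In particular, it is $(\varepsilon,\delta)$-LDP under \eqref{old}.
\end{theorem}

\begin{proof}
For a constant $c$ independent of $z$,
\[
  \ln\frac{p_i(z)}{p_j(z)}
  =c+\frac{\oP_{ii}-\oP_{jj}}{2\oP_{ii}\oP_{jj}}\,z^2 .
\]
Since $\int(p_i-p_j)=0$ and $\int z^2(p_i-p_j)=\oP_{ii}-\oP_{jj}$, we get
\[
  J(p_i,p_j)=\frac{(\oP_{ii}-\oP_{jj})^2}{2\oP_{ii}\oP_{jj}}
  \le\frac{\Delta_2^2}{2\oP_{\min}^2}\le\varepsilon\delta ,
\]
and Lemma~\ref{lem} gives \eqref{LDP}. Finally, dropping $(\delta+1)^2$ from
\eqref{old} leaves $\oP_{\min}>2\Delta_2/\sqrt{2\varepsilon\delta}$, which
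implies \eqref{new}.
\end{proof}

The main theorem of \cite{YCH} is now proved. For vector states, the
second-moment identity becomes a trace.

\begin{corollary}[High-Dimensional Intrinsic Mechanism]\label{cor}
Let $n_x\ge1$, $\varepsilon>0$ and $0<\delta<1$. The intrinsic mechanism is
$(\varepsilon,\delta)$-LDP if
$\underline\lambda\ge\Delta_2\sqrt{n_x/(2\varepsilon\delta)}$. In particular,
it is $(\varepsilon,\delta)$-LDP if
\begin{equation}\label{oldH}
  \underline\lambda>
  \frac{\Delta_2\sqrt{(\delta+n_x)^2+8n_x\varepsilon\delta}}{2\varepsilon\delta}.
\end{equation}
\end{corollary}

\begin{proof}
Put $\Delta_{ij}=\oP_{ii}-\oP_{jj}$ and
$G=\oP_{jj}^{-1/2}\Delta_{ij}\oP_{ii}^{-1/2}$, so that
$\|G\|_2\le\Delta_2/\underline\lambda$. Now
\[
  \ln\frac{p_i(z)}{p_j(z)}
  =c+\tfrac12z^{\T}(\oP_{jj}^{-1}-\oP_{ii}^{-1})z
  =c+\tfrac12z^{\T}\oP_{jj}^{-1}\Delta_{ij}\oP_{ii}^{-1}z ,
\]
and $\int zz^{\T}(p_i-p_j)=\Delta_{ij}$. Hence
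\begin{equation}\label{JH}
  J(p_i,p_j)=\tfrac12\tr\bigl(\oP_{jj}^{-1}\Delta_{ij}\oP_{ii}^{-1}\Delta_{ij}\bigr)
  =\tfrac12\tr(GG^{\T})
  \le\frac{n_x\Delta_2^2}{2\underline\lambda^2}\le\varepsilon\delta ,
\end{equation}
and Lemma~\ref{lem} applies. For the last assertion, drop $(\delta+n_x)^2$ from
\eqref{oldH}.
\end{proof}

\begin{remark}
Corollary~3.1 of \cite{YCH} assumes $\varepsilon<1$ and states \eqref{oldH} with
$\oP_{\min}$ in place of $\underline\lambda$. The two quantities agree when
$n_x=1$. In higher dimensions the proof there uses
$\|\oP_{ii}^{-1}\|_2\le1/\oP_{\min}$, which need not hold, and
Section~\ref{sec:hd} shows that the statement itself fails.
\end{remark}

\begin{remark}
The proof in \cite{YCH} also shows that the set
$E=\{|\ln(p_i/p_j)|\ge\varepsilon\}$ has probability at most $\delta$. We did
not need this fact, but it can be recovered. On $E$ we have
$|p_i-p_j|\ge(1-e^{-\varepsilon})p_i\ge\varepsilon p_i/(1+\varepsilon)$. Assume
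\eqref{oldH}, which is \eqref{old} when $n_x=1$. Then \eqref{JH} and
$(\delta+n_x)^2\ge4n_x\delta$ give
\[
  \int_Ep_i\le\frac{1+\varepsilon}{\varepsilon^2}J(p_i,p_j)
  <\frac{2n_x\delta^2(1+\varepsilon)}{(\delta+n_x)^2+8n_x\varepsilon\delta}
  \le\frac{(1+\varepsilon)\delta}{2(1+2\varepsilon)}<\frac\delta2 .
\]
\end{remark}

\section{Gaussian Mechanism for LDP}\label{sec:gauss}
When the intrinsic errors are too small for the conditions above, added noise
can make up the difference.

\begin{theorem}[One-Dimensional Gaussian Mechanism]
Let $n_x=1$, $\varepsilon>0$ and $0<\delta<1$. The Gaussian mechanism with
variance $Q_a\ge0$ is $(\varepsilon,\delta)$-LDP if
\[
  Q_a\ge\frac{\Delta_2}{\sqrt{2\varepsilon\delta}}-\oP_{\min}.
\]
This includes the choice in \cite[Theorem~4.1]{YCH}, namely
$Q_a\ge\zeta\Delta_2/\varepsilon-\oP_{\min}$ with
$\zeta>\sqrt{(\delta+1)^2+8\varepsilon\delta}/(2\delta)$.
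\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm} holds for any finite family of centred Gaussians.
Replacing each $\oP_{ii}$ by $\oP_{ii}+Q_a$ leaves $\Delta_2$ unchanged and
raises $\oP_{\min}$ by $Q_a$. The last assertion follows from
$\zeta/\varepsilon>2/\sqrt{2\varepsilon\delta}$.
\end{proof}

\begin{corollary}[High-Dimensional Gaussian Mechanism]
Let $n_x\ge1$, $\varepsilon>0$ and $0<\delta<1$. The Gaussian mechanism with
$Q_a\ge0$ is $(\varepsilon,\delta)$-LDP if
$Q_a\ge\Delta_2\sqrt{n_x/(2\varepsilon\delta)}-\underline\lambda$.
\end{corollary}

\begin{proof}
Adding $Q_aI$ to each covariance leaves $\Delta_2$ unchanged and raises
$\underline\lambda$ by $Q_a$, so the proof of Corollary~\ref{cor} applies.
\end{proof}

\section{Examples}\label{sec:examples}
The examples compare the thresholds and mark the limits of the statements. The
proofs do not depend on them.

\subsection{One-Dimensional Case}\label{sec:1d}
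The blood oxygen model of \cite{YCH} has $A=0.2$, $B=C_i=D_i=1$, $Q_w=0.4$,
$Q_{v_1}=0.6$ and $Q_{v_2}=0.7$. Its Riccati equation reduces to
\[
  0.04\,\oP_{ii}^2+(0.4+0.96\,Q_{v_i})\oP_{ii}-0.4\,Q_{v_i}=0,
\]
so $\oP_{11}\approx0.24347$ and $\oP_{22}\approx0.25870$. For $\varepsilon=0.8$
and $\delta=0.2$, the right side of \eqref{old} evaluates to about $0.078$ and
that of \eqref{new} to about $0.027$. At the same $\varepsilon$, condition
\eqref{new} still holds for $\delta=0.0025$.

Next we justify Remark~\ref{rem:model}. Take $A=0$ and $B=C_i=D_i=Q_w=1$. Then
\[
  \overline K_i=(1+Q_{v_i})^{-1},\qquad \oP_{ii}=1-\overline K_i,\qquad
  \hat x_{i,k}=\overline K_i(x_k+v_{i,k}).
\]
The marginal law of $\hat x_{i,k}$ is $\mathcal N(0,\overline K_i)$, and its law
given $x_k=x$ is $\mathcal N(\overline K_ix,\overline K_i(1-\overline K_i))$.
Choose the $Q_{v_i}$ so that $\overline K_1=t$ and $\overline K_2=t^3$, and let
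$t\downarrow0$ with $\varepsilon,\delta,x$ fixed. Since $\oP_{\min}\to1$ and
$\Delta_2\to0$, condition \eqref{old} eventually holds. Under either law,
however, the probability of $|\hat x_{i,k}|>t$ tends to $1$ for $i=1$ and to $0$
for $i=2$. Thus the model \eqref{model} is an essential part of the theorem,
both here and in \cite{YCH}.

\subsection{High-Dimensional Case}\label{sec:hd}
Take $n_x=2$, $A=0$ and $B=C_i=D_i=Q_w=I$. This system is controllable and
observable, and $\oP_{ii}=I-(I+Q_{v_i})^{-1}$. For $0<t<1/2$, suitable diagonal
matrices $Q_{v_i}$ give
\[
  \oP_{11}=\diag\{\tfrac12,t\},\qquad\oP_{22}=\diag\{\tfrac12,t^3\}.
\]
Here $\oP_{\min}=1/2$ and $\Delta_2<t$. For fixed $\varepsilon,\delta\in(0,1)$
and small $t$, the hypothesis of \cite[Corollary~3.1]{YCH} therefore holds, as
does that of \cite[Corollary~4.1]{YCH} with $Q_a=0$. But for
$S=\{z:|z_2|>t\}$ and a standard normal variable $Z$,
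\[
  \int_Sp_1=\mathbb P(|Z|>t^{1/2})\to1,\qquad
  \int_Sp_2=\mathbb P(|Z|>t^{-1/2})\to0\qquad(t\downarrow0).
\]
So \eqref{LDP} fails for small $t$, and $\underline\lambda$ cannot be replaced
by $\oP_{\min}$ in the vector results.

\section{Conclusion}\label{sec:end}
The intrinsic privacy theorem of Yan, Chen and Huang follows from the pointwise
inequality \eqref{pointwise} and the second moments of the estimation errors.
The same argument lowers their threshold, covers added Gaussian noise, and gives
valid conditions in every dimension. We do not claim that these thresholds are
optimal. For very small $\delta$, concentration \cite{BGSUZ} or exact evaluation
\cite{WLMZ} gives better dependence on $\delta$ through a longer analysis.

\end{document}
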